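# Quantile Regression for Failure-Time Data with Time-Dependent Covariates and No Instrumental Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-dependent covariate is usually recorded only until the subject fails or is censored. The quantile regression estimator of Gorfine, Goldberg and Ritov handles this by requiring baseline instrumental variables. We remove the requirement. Within their model, at a single quantile level, we construct consistent and asymptotically normal estimators from the early part of the covariate path. We also characterize, for any bounded covariate process, which nearby coefficients the data can distinguish. The root-$n$ rate is impossible without an instrument, and in the heart transplant design the optimal rate is $n^{-1/3}$ when the waiting time has a positive density at zero. The root-$n$ rate is restored in this design if the hazard does not anticipate the transplant. For a class of models that includes this case and the original one, we derive the semiparametric efficiency bound and attain it without working models or rate conditions.

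**Keywords:** quantile regression; time-dependent covariates; minimax rate; semiparametric efficiency.

## 1. Introduction

Regression quantiles (Koenker and Bassett, 1978) allow a covariate to act differently on short and on long survival times. Methods for right-censored data with fixed covariates are well developed (Ying et al., 1995; Peng and Huang, 2008, among others). Time-dependent covariates raise a further difficulty. The conditional quantile depends on the covariate path, and part of that path is missing for every subject who fails before the quantile.

Gorfine, Goldberg and Ritov (2014), hereafter GGR, introduced a quantile version of the accelerated failure time model of Robins and Tsiatis (1992). Their Theorem 1 gives consistency and asymptotic normality when time-invariant instruments exist. Their Theorem 2 adds an augmentation term based on a parametric working model. Later, Chen (2019) proposed estimators of maximum-score type, and Cai and Sit (2020) treated length-biased sampling. Chu et al. (2025) developed a recursive estimator; recursions over quantiles rely on the model at lower levels too. For a single treatment time, Beyhum et al. (2022) combined an instrument with a no-anticipation condition. We know of no work that determines the optimal rate, or the information bound, for the single-level model with paths that stop at failure.

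The Stanford heart transplant study shows why instruments are a restriction. The covariates are transplant status, age at transplant and mismatch score, and all three equal zero at entry. GGR use their last recorded values as instruments. These values depend on the failure time, so their theorem does not cover this choice.

We prove three results.

- Theorem 1 replaces the instrument by a process built from the covariate path. The conclusions of GGR's Theorem 1 are recovered as a special case.
- Theorem 2 shows that such processes exhaust the information in the data, up to constants. It yields optimal rates that are slower than $n^{-1/2}$.
- Theorem 3 gives an efficient root-$n$ estimator, either with baseline instruments or under a limited no-anticipation condition.

## 2. Model and Estimation

### 2.1 The model

Let $T$ be the failure time and $X(t)=\{1,\tilde X(t)'\}'\in\mathbb R^{p+1}$ the covariate process. Let $Z$ collect any further baseline variables; there may be none. Write $W=\{Z,X(\cdot)\}$ for the complete record, $W(t)=\{Z,X(\cdot\wedge t)\}$ for the history at $t$, and $\mathcal F_t$ for the $\sigma$-field that $W(t)$ generates. A process is *adapted* if it is a measurable function of $\{t,W(t)\}$.

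For $\beta=(\beta_0,\gamma')'$ in a parameter set $\mathcal B$, define $\theta_\beta$ by $\int_0^{\theta_\beta}\exp\{\beta'X(t)\}dt=1$. Fix $q\in(0,1)$, and put $a=1-q$ and $\theta=\theta_{\beta^o}$. The GGR model states that $\tau=\int_0^T\exp\{\beta^{o\prime}X(t)\}dt$ has conditional $q$th quantile one, that is,
$$
\operatorname{pr}(T>\theta\mid W)=a. \tag{1}
$$
The hazard may depend on future covariate values, as it does in the simulation design of GGR.

With $C$ the censoring time, $Y=T\wedge C$ and $\Delta=I(T\le C)$, we observe $n$ independent copies of $\{Y,\Delta,W(Y)\}$. Both $X$ and $\mathcal B$ will be bounded, so we can fix $0<t_0<t_1$ with $t_0\le\theta_\beta\le t_1$ for all $\beta\in\mathcal B$.

### 2.2 The estimation procedure

By (1), the subjects who survive beyond $\theta$ form a random sample of the covariate paths. We therefore compare the mean of a function of the path among these survivors with its mean among all subjects. For a subject who fails too early, the last available value is substituted.

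An *instrument process* is an adapted process $h(t)$, $0\le t\le t_0$, with terminal value $h=h(t_0)$. No exclusion restriction is imposed on it. Let $G=\exp(-\Lambda_G)$ be the survival function of $C$, and let $\hat G=\exp(-\hat\Lambda_G)$, where $\hat\Lambda_G$ is the Nelson–Aalen estimator. Put $Y^*=Y\wedge t_0$ and $\Delta^*=I(C\ge T\wedge t_0)$. With $\mathbb P_n$ denoting the sample average, define
$$
U_n(\beta;h)=\mathbb P_n\left\{\frac{h\,I(Y>\theta_\beta)}{\hat G(\theta_\beta)}-a\,\frac{\Delta^*h(Y^*)}{\hat G(Y^*)}\right\}. \tag{2}
$$
All terms are observable. Given $\mathbb R^{p+1}$-valued instrument processes $h_n$, let $\hat\beta$ minimize $|U_n(\beta;h_n)|$ over $\mathcal B$ to within $1/n$.

When $h(t)$ is a baseline instrument, (2) is the estimating function of GGR with the censoring weight placed at the quantile, as in Ying et al. (1995). GGR centre the indicator at $q$, whereas (1) calls for $1-q$; the two agree at the median.

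Without instruments, we will freeze the covariates at a time that tends to zero. This is a shrinking version of the landmark method of Anderson et al. (1983).

## 3. Asymptotic Properties

We use the following conditions.

**(A1)** $X$ is càdlàg and uniformly bounded. The set $\mathcal B$ is compact and convex, with $\beta^o$ in its interior.

**(A2)** $C$ is independent of $(T,W)$. Its distribution is continuous, with a bounded density on $[0,t_1]$, and $\operatorname{pr}(Y>t_1)>0$.

**(A3)** $T$ has a conditional density $f(t\mid W)$ that is uniformly bounded on $[0,t_1]$.

**(A4)** The conditional distribution function of $\tau$ is almost surely differentiable at one, with derivative $f_\tau(W)$.

**(A5)** $f(t\mid W)\ge f_0>0$ on $[0,t_1]$.

Condition (A5) is needed only for the optimality statements and the examples. Let
$$
d_\beta=\operatorname{pr}(T>\theta_\beta\mid W)-a,\qquad \xi=f_\tau(W)\int_0^\theta X(t)e^{\beta^{o\prime}X(t)}dt .
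$$
The bias and the noise of (2) are measured by
$$
b(h)=\int_0^{t_0}E|h-h(t)|\,dt,\qquad s(h)^2=E|h|^2+\int_0^{t_0}E|h(t)|^2dt,
$$
and we put $\rho_n(h)=b(h)+n^{-1/2}s(h)$.

Let $R(t)=I(Y\ge t)$, $r(t)=ER(t)$ and $M_G(t)=I(Y\le t,\Delta=0)-\int_0^tR\,d\Lambda_G$. With $y_1=h_nI(Y>\theta)/G(\theta)$ and $y_2=a\Delta^*h_n(Y^*)/G(Y^*)$, define
$$
\eta_n=y_1-y_2-E(y_1-y_2)+\int_0^{t_1}\frac{E\{y_1I(\theta\ge t)-y_2I(Y^*\ge t)\}}{r(t)}\,dM_G(t).
$$

**Theorem 1.** *Assume (1) and (A1)–(A3). Let $s_n=s(h_n)<\infty$, and suppose that $\mu_n(\beta)=E(h_nd_\beta)$ satisfies, for some $c>0$,*
$$
|\mu_n(\beta)|\ge c|\beta-\beta^o|,\qquad\beta\in\mathcal B. \tag{3}
$$

1. *$\hat\beta-\beta^o=O_p\{\rho_n(h_n)\}$, uniformly over laws that satisfy the assumptions with the same constants.*

2. *Suppose that $n^{-1/2}s_n\to0$, $b(h_n)=o(n^{-1/2}s_n)$, and $\mu_n(\beta^o+v)=A_nv+o(|v|)$ uniformly in $n$. Then*
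$$\hat\beta-\beta^o=-A_n^{-1}\mathbb P_n\eta_n+o_p(n^{-1/2}s_n).$$
*If $\eta_n/s_n$ satisfies Lindeberg's condition, the Prokhorov distance between the law of $n^{1/2}(\hat\beta-\beta^o)/s_n$ and $N\{0,\operatorname{cov}(A_n^{-1}\eta_n/s_n)\}$ tends to zero.*

3. *Let (A4) hold, and let $h_n(t)=h$ be a fixed square-integrable function of $W(0)$. If $E(hd_\beta)$ vanishes only at $\beta^o$ and $E(h\xi')$ is nonsingular, then (3) and the conditions of Part 2 are automatic. In this case $\hat\beta$ is strongly consistent and root-$n$ asymptotically normal.*

Part 3 is the setting of GGR. Section 5 verifies (3) in designs that have no baseline information at all.

We next ask whether another method could do better. Let $P$ be the true law. Let $\mathcal P$ consist of the laws that satisfy (1) for some coefficient in $\mathcal B$, have the same independent censoring, and give $(T,W)$ a density between $1/2$ and $2$ relative to $P$. Define
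$$
\Gamma_n(\beta)=\sup_h\frac{|E(hd_\beta)|}{\rho_n(h)},
$$
where the supremum is over real instrument processes with $0<s(h)<\infty$.

**Theorem 2.** *Assume (1), (A1)–(A3) and (A5).*

1. *For each $\alpha>0$ there is $K_\alpha$ such that the following holds for large $n$. If $\Gamma_n(\beta)>K_\alpha$, a test based on $U_n(\beta;h)$, for a single $h$, separates $P$ from all laws in $\mathcal P$ with coefficient $\beta$. Both error probabilities are at most $\alpha$.*

2. *There is $c_0>0$ such that the following holds. If $|\beta-\beta^o|\le c_0$ and $\Gamma_n(\beta)\le c_0$, some law in $\mathcal P$ with coefficient $\beta$ gives the $n$ observations a distribution within total variation distance $1/2$ of their distribution under $P$. Under one of these two laws, any estimator errs by at least $|\beta-\beta^o|/2$ with probability at least $1/4$.*

3. *If (A4) holds and $E(\xi'v\mid\mathcal F_{0+})=0$ for some $v\ne0$, no estimator is root-$n$ consistent uniformly over $\mathcal P$.*

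The condition in Part 3 says that no $h$ known at time $0+$ makes $E(h\xi')$ nonsingular. Thus, under (1) alone, an instrument is necessary for the root-$n$ rate.

Duality between a bias–variance criterion and a hardest two-point problem goes back to Donoho and Liu (1991); Armstrong and Kolesár (2021) use it for approximate moment conditions. Here the hardest alternative is obtained by rearranging the unobserved future paths of subjects who fail early. Both theorems are proved in the Appendix.

## 4. An Efficient Augmentation-Based Estimator

The bias in (2) can be removed if the early hazard can be estimated. Let $\sigma$ be a given $\mathcal F_t$-stopping time with $\sigma\le\theta_\beta$ for all $\beta\in\mathcal B$, and let $\mathcal F_\sigma$ be generated by $\{\sigma,W(\sigma)\}$. Let $J(t)$ be an adapted stratum label that takes finitely many values and can change only at finitely many fixed times.

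**(A6)** For $t\le\sigma$, the hazard of $T$ given $W$ is $\lambda_0\{t,J(t)\}$, with $\lambda_0$ unspecified. Write $d\Lambda_0(t)=\lambda_0\{t,J(t)\}dt$ and $S_0=\exp(-\Lambda_0)$. The difference $S_0(\sigma)-a$ is bounded away from zero. So is $r_0(t,j)=\operatorname{pr}\{Y\wedge\sigma\ge t,J(t)=j\}$, on the set where it is positive.

**(A7)** Neither $E(d_\beta\mid\mathcal F_\sigma)$ for $\beta\ne\beta^o$, nor $E(\xi'v\mid\mathcal F_\sigma)$ for $v\ne0$, vanishes almost surely.

For $\sigma=0$, (A6) is empty and (A7) follows from the existence of an instrument as in Theorem 1, Part 3.

More generally, $\sigma$ may be the time of the first covariate change, truncated at a fixed time, with $J$ recording any discrete baseline variables. If there are no other baseline variables, the hazard restriction says only that the change is not anticipated (Abbring and van den Berg, 2003). No such restriction is made after $\sigma$. The use of a covariate change as its own instrument is the idea behind g-estimation (Robins, 1992).

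Let $M_0(t)=I(Y\le t\wedge\sigma,\Delta=1)-\Lambda_0(t\wedge Y\wedge\sigma)$ and
$$
e_\beta=\frac{I(Y>\theta_\beta)}{G(\theta_\beta)}-\frac{a\,I(Y>\sigma)}{G(\sigma)S_0(\sigma)} .
$$
Estimate $\Lambda_0$ by Nelson–Aalen estimators within strata, and let hats denote plug-in versions. For $\mathcal F_\sigma$-measurable $h$ and adapted $\phi$, augment the estimating function in the manner of Robins and Rotnitzky (1992):
$$
U_n^A(\beta;h,\phi)=\mathbb P_n\Big\{h\hat e_\beta+\int_0^{t_1}\phi\,d\hat M_G\Big\}.
$$
With $\bar h(t,j)=E[hI\{\sigma\ge t,J(t)=j\}]$, put
$$
\zeta(h,\phi)=he_{\beta^o}+\int_0^{t_1}\phi\,dM_G-a\int\frac{\bar h\{t,J(t)\}}{r_0\{t,J(t)\}}\,dM_0(t).
$$
Let $(h^*,\phi^*)$ minimize
$$Q(h,\phi)=E|\zeta(h,\phi)|^2-2E(h'\xi)$$
over square-integrable $\mathbb R^{p+1}$-valued pairs. Write $\zeta^*=\zeta(h^*,\phi^*)$ and $\mathcal I=E(\zeta^*\zeta^{*\prime})$.

We approximate the optimal pair by series (Chamberlain, 1987; Newey, 1993) on a small pilot sample (Bickel, 1982). Let $g_1,g_2,\dots$ be the indicators of a countable algebra generating $\mathcal F_\sigma$. Let $\phi_1,\phi_2,\dots$ be the indicators of a countable algebra generating the $\sigma$-field of $\{t,W(t)\}$. In any subsample, a preliminary estimator $\check\beta$ minimizes $\sum_j2^{-j}|U^A(\beta;g_j,0)|$ to within the reciprocal of the subsample size. The estimator is computed as follows.

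1. On the first $m=\lfloor n^{1/2}\rfloor$ subjects, let $\hat A(h)$ be the matrix of forward difference quotients of $U_m^A(\cdot\,;h,0)$ at $\check\beta$, with step $m^{-1/4}$. Form $\hat\zeta$, estimating $r_0$ by a sample proportion and $\bar h$ by a sample mean with weights $I(Y>\sigma)/\{\hat G(\sigma)\hat S_0(\sigma)\}$.

2. With $k_m=\lfloor\log m\rfloor$, minimize $\hat Q=\mathbb P_m|\hat\zeta(h,\phi)|^2-2\operatorname{tr}\hat A(h)$. The minimum is over linear combinations of the first $k_m$ functions in each list, with coefficients bounded by $k_m$. Call the result $(\hat h,\hat\phi)$.

3. On the remaining subjects, set $\tilde\beta=\check\beta-\hat A(\hat h)^{-1}U^A_{n-m}(\check\beta;\hat h,\hat\phi)$.

**Theorem 3.** *Assume (1), (A1)–(A4), (A6) and (A7).*

1. *The matrix $\mathcal I$ is nonsingular, $\hat A(\hat h)\to\mathcal I$ in probability, and*
$$
n^{1/2}(\tilde\beta-\beta^o)=-\mathcal I^{-1}n^{1/2}\mathbb P_n\zeta^*+o_p(1)\ \rightsquigarrow\ N(0,\mathcal I^{-1}).
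$$

2. *Suppose also that (A5) holds and that $\bigcap_{u>0}\mathcal F_{\sigma+u}=\mathcal F_\sigma$ up to null sets. Then $\mathcal I^{-1}$ is the semiparametric efficiency bound at $P$ in the model defined by (1), (A1)–(A3) and (A6). The estimator $\tilde\beta$ is regular and efficient.*

The condition on the filtration holds for right-continuous step paths, because the probability of a change in $(\sigma,\sigma+u]$ tends to zero with $u$.

No smoothness in the covariate path is assumed. For $\sigma=0$, the matrix $\mathcal I^{-1}$ is no larger than the asymptotic covariance of either GGR estimator, whatever instruments and working model they use. The Appendix proves this comparison together with the theorem.

## 5. Examples

### 5.1 The Stanford heart transplant design

Suppose that $Z$ is absent and that $\tilde X(t)=0$ before a waiting time $\omega$. Let $\omega$ have a continuous distribution function $H$, with $H(0)=0$ and $H(t)>0$ for $t>0$. Define $\varepsilon_n$ by $n\varepsilon_n^2H(\varepsilon_n)=1$.

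In the *transplant design*, $\tilde X(t)=VI(t\ge\omega)$, where the first coordinate of $V$ equals one. We also require the smallest eigenvalue of $E(VV'\mid\omega\le\varepsilon)$ to stay away from zero as $\varepsilon\to0$. Take
$$
h_n(t)=\{1,\tilde X(t\wedge\varepsilon)'/H(\varepsilon)\}'. \tag{4}
$$

**Corollary 1.** *Assume (1), (A1)–(A3) and (A5). Whatever the path after $\omega$, no estimator converges faster than $\varepsilon_n$ uniformly over $\mathcal P$. In the transplant design the following hold.*

1. *With $\varepsilon=\varepsilon_n$ in (4), $\hat\beta-\beta^o=O_p(\varepsilon_n)$ uniformly over $\mathcal P$. Hence $\varepsilon_n$ is the minimax rate.*

2. *Let (A4) hold, and let $f(\cdot\mid W)$ be continuous at $\theta$, uniformly over paths with small $\omega$. If $\varepsilon=o(\varepsilon_n)$ and $nH(\varepsilon)\to\infty$, the normal approximation in Theorem 1 holds.*

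3. *Let (A4) hold, and let the hazard before $\omega$ be free of $W$. Then both parts of Theorem 3 apply with $\sigma=\omega\wedge t_*$, for any $t_*\in(0,t_0)$ with $H(t_*)<1$.*

If $H(t)\asymp t^\kappa$ near zero, the minimax rate is $n^{-1/(2+\kappa)}$. For $\kappa=1$, both $\varepsilon$ and $H(\varepsilon)$ in (4) can be replaced by $n^{-1/3}$. The slow rate reflects identification from a thin set of subjects, as in Khan and Tamer (2010).

### 5.2 A continuously varying marker

**Corollary 2.** *Assume (A1) and (A2), with $Z$ absent and $\tilde X(t)=\tanh B(t)$ for a standard Brownian motion $B$. Under $P$, let $T$ be unit exponential and independent of $B$.*

*With $h_n(t)=\{1,B(t\wedge\varepsilon)/\varepsilon\}'$ and $\varepsilon=n^{-1/2}$, we have $\hat\beta-\beta^o=O_p(n^{-1/4})$. Conversely, Theorem 2, Part 2, applies to some $\beta$ with $|\beta-\beta^o|\asymp n^{-1/4}$.*

## 6. Summary

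Consistent and asymptotically normal estimation in the GGR model does not require instruments. Without them, the attainable accuracy depends on how quickly the covariate paths separate after entry. Theorem 2 describes this for general paths in terms of tests, and Section 5 gives estimators with matching rates in two designs. A limited no-anticipation condition permits efficient root-$n$ estimation.

As in Theorem 1 of GGR, censoring is taken to be independent of the covariates. We also assume bounded densities and state global identification explicitly. The bound in Theorem 3 refers to the chosen $\sigma$, and restrictions on the hazard after $\sigma$ could lower it. Finite-sample performance has not been examined.

## Appendix

### Preliminary results

We write $\|\cdot\|$ for the $L_2$ norm, and $K$ and $c$ for positive constants that depend only on those in the assumptions. Martingales refer to the filtration in which all the $W_i$ are known at time zero. Every measurable function of $(t,W)$ is then predictable.

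By (A1) and (A3), $\theta_\beta$ and $d_\beta$ are Lipschitz in $\beta$, uniformly in $W$. Also,
$$\int_0^{\theta_{\beta^o+v}}e^{\beta^{o\prime}X}dt=1-v'\int_0^\theta Xe^{\beta^{o\prime}X}dt+O(|v|^2).$$
Under (A4), dominated convergence therefore gives
$$
\|d_{\beta^o+v}-\xi'v\|=o(|v|). \tag{5}
$$

Let $\Omega_n=\{\mathbb P_nR(t_1)\ge r(t_1)/2\}$, an event whose probability tends to one. Put $\hat D_n(\beta)=\mathbb P_n\{hI(Y>\theta_\beta)/\hat G(\theta_\beta)\}$.

**Lemma 1.** *Under (1) and (A1)–(A3), the following hold uniformly over square-integrable $h=h(W)$ and $y=y(T,C,W)$, and over times $\nu=\nu(T,C,W)\le t_1$.*

(a) $E\big[I(\Omega_n)\sup_\beta|\hat D_n(\beta)-E\{h(a+d_\beta)\}|\big]\le Kn^{-1/2}\|h\|$.

(b) *If $\delta_n\to0$, then*
$$\sup_{|\beta-\beta^o|\le\delta_n}|\hat D_n(\beta)-\hat D_n(\beta^o)-E(hd_\beta)|=o_p(n^{-1/2}\|h\|).$$

(c) $\displaystyle \mathbb P_n\frac{yG(\nu)}{\hat G(\nu)}=\mathbb P_n\Big[y+\int_0^{t_1}\frac{E\{yI(\nu\ge t)\}}{r(t)}dM_G(t)\Big]+O_p(\|y\|/n)$.

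*Proof.* Put $L_n=G/\hat G-1$ and $m_G(t)=\int_0^tdM_G/r$. On $\Omega_n$,
$$(\hat\Lambda_G-\Lambda_G)(t)=\int_0^t\frac{I\{\mathbb P_nR\ge r(t_1)/2\}}{\mathbb P_nR}\,d\mathbb P_nM_G .$$
The integrand is bounded and predictable, and its mean squared distance from $1/r$ is $O(1/n)$. Doob's inequality gives, on $[0,t_1]$,
$$
E\{I(\Omega_n)\sup|L_n|^2\}\le K/n,\qquad \sup|L_n-\mathbb P_nm_G|=O_p(1/n). \tag{6}
$$
By the martingale central limit theorem, $n^{1/2}L_n$ converges weakly to a continuous process.

Let $D_\beta=I(Y>\theta_\beta)/G(\theta_\beta)$. On a ball of radius $\delta$ about any $\beta_1$, the oscillation of $D_\beta$ is at most
$$K\delta+KI(|Y-\theta_{\beta_1}|\le K\delta,\ Y\le t_1).$$
Its second moment given $W$ is at most $K\delta$. Hence the class $\{h(D_\beta-D_{\beta^o}):|\beta-\beta^o|\le\delta\}$ has an envelope $F$ with $\|F\|\le K\|h\|\delta^{1/2}$. It is covered by $(K/x)^{2p+2}$ brackets of size $x\|h\|\delta^{1/2}$.

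The expected supremum of an empirical process is at most $K\int_0^{\|F\|}\{1+\log N_{[\,]}(x)\}^{1/2}dx$, where $N_{[\,]}$ is the $L_2$ bracketing number (van der Vaart, 1998, Corollary 19.35). Here this bound is $K\|h\|\delta^{1/2}$, which proves (a) and (b) with $G$ in place of $\hat G$.

Estimating $G$ adds the term $\mathbb P_n\{hD_\beta L_n(\theta_\beta)\}$. For (a), bound it by (6) and the Cauchy–Schwarz inequality. For (b), its oscillation is at most
$$\sup|L_n|\;\mathbb P_n\Big(|h|\sup_{|\beta-\beta^o|\le\delta_n}|D_\beta-D_{\beta^o}|\Big)+K\,\mathbb P_n|h|\sup_{|t-u|\le K\delta_n}|L_n(t)-L_n(u)|,$$
which is $o_p(n^{-1/2}\|h\|)$.

For (c), use (6) to replace $L_n$ by $\mathbb P_nm_G$. This yields the V-statistic $n^{-2}\sum_{i,l}y_im_{Gl}(\nu_i)$. Since $m_G$ is bounded and centred, Hoeffding's decomposition gives the stated linear term and a remainder of order $\|y\|/n$. ∎

### Proof of Theorem 1

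*Part 1:* We have $Ey_2=aE\{h_n(T\wedge t_0)\}$. By (A3), $|Ey_2-aEh_n|\le Kb(h_n)$ and $\|y_2\|\le Ks_n$. The same bounds hold for any instrument process $h$, so Lemma 1(a) and (c) give
$$
\sup_\beta|U_n(\beta;h)-E(hd_\beta)|=O_p\{\rho_n(h)\}, \tag{7}
$$
uniformly in $h$ and in the law. This bound does not require $\beta^o$ to be interior. By (3),
$$c|\hat\beta-\beta^o|\le2\sup_\beta|U_n-\mu_n|+1/n.$$
Condition (3) and the Lipschitz property of $d_\beta$ keep $s_n$ away from zero, so the term $1/n$ is negligible.

*Part 2:* Put $\delta_n=n^{-1/2}s_n$. Lemma 1(b) and (c) and the assumption on the bias give
$$U_n(\beta;h_n)=\mathbb P_n\eta_n+A_n(\beta-\beta^o)+o_p(\delta_n),$$
uniformly on $|\beta-\beta^o|\le L\delta_n$ for each $L$. By (3), $A_n^{-1}$ is bounded, and $\|\eta_n\|\le Ks_n$. Thus $U_n$ is $o_p(\delta_n)$ at $\beta^o-A_n^{-1}\mathbb P_n\eta_n$, and therefore also at $\hat\beta$. By Part 1 the expansion applies at $\hat\beta$, which gives the representation. The normal approximation follows from Lindeberg's theorem along subsequences on which the covariance matrices converge.

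*Part 3:* Condition (3) holds near $\beta^o$ by (5), and elsewhere by continuity and compactness. We have $b(h)=0$, and $\eta_n$ does not depend on $n$, so Part 2 applies. The finite bracketing numbers in Lemma 1 and the uniform strong consistency of $\hat G$ give $\sup|U_n-\mu_n|\to0$ almost surely. Strong consistency follows as in Part 1. ∎

### Proof of Theorem 2

*Part 1:* The constants in (A1)–(A3), and the values of $\rho_n(h)$, change by bounded factors over $\mathcal P$. Choose $L$ so that the left side of (7) exceeds $L\rho_n(h)$ with probability at most $\alpha$, under every law in $\mathcal P$ and for all large $n$. If $\Gamma_n(\beta)>2L$, take $h$ with $|E(hd_\beta)|>2L\rho_n(h)$. Decide for $P$ when $|U_n(\beta;h)|>L\rho_n(h)$. Under a law with coefficient $\beta$ the centring term in (7) vanishes at $\beta$, so both error probabilities are at most $\alpha$.

*Part 2:* Work on $[0,t_0]$ times the space of $W$, with the measure $dt\times P_W$. On its $L_1$ space define the seminorm
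$$N(y)=\inf\{\|y-z\|_1+n^{-1/2}\|z\|_2:\ z\text{ adapted and square-integrable}\}.$$

Let $g(W)$ be integrable, and regard it as a function that is constant in $t$. Given $z$, define an instrument process by $h(t)=z(t)$ for $t<t_0$ and $h=t_0^{-1}\int_0^{t_0}z\,dt$. Then
$$E|g-h|\le\|g-z\|_1/t_0,\qquad b(h)\le2\|g-z\|_1,\qquad s(h)\le K\|z\|_2 .$$
Since $|d_\beta|\le Kc_0$ and $|E(hd_\beta)|\le c_0\rho_n(h)$, taking the infimum over $z$ yields
$$|E(gd_\beta)|\le Kc_0N(g).$$

By the Hahn–Banach theorem, the functional $g\mapsto E(gd_\beta)$ extends to all of $L_1$ with the same bound. Because $N\le\|\cdot\|_1$, the extension is represented by a function $k(t,W)$ with
$$
|k|\le Kc_0,\qquad\int_0^{t_0}k(t,W)\,dt=d_\beta .
$$
Let $k^\dagger$ and $f^\dagger$ be the conditional expectations of $k$ and $f$ given $\{t,W(t)\}$, under $dt\times P_W$. Applying the extension to $k^\dagger$ gives $\|k^\dagger\|_2^2\le Kc_0n^{-1/2}\|k^\dagger\|_2$, that is,
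$$\|k^\dagger\|_2\le Kc_0n^{-1/2}.$$

Add the signed measure $a^{-1}k\,I(t\le t_0)\,dt\,dP_W$ to the law of $(T,W)$, and divide by the total mass. By (A5), for small $c_0$ the result has a density between $1/2$ and $2$ relative to $P$.

Before normalization, the total mass at a given $W$ is $1+d_\beta/a$. The mass beyond $\theta_\beta\ge t_0$ is still $a+d_\beta$. The ratio of the latter to the former is $a$. So the new law satisfies (1) with coefficient $\beta$, and it lies in $\mathcal P$.

The likelihood ratio for the uncensored observation $\{T,W(T)\}$ is $(1+\pi)/(1+E\pi)$, where
$$\pi=I(T\le t_0)\frac{k^\dagger}{af^\dagger},\qquad E\pi^2\le\frac{\|k^\dagger\|_2^2}{a^2f_0}\le \frac{Kc_0^2}{n}.$$
The chi-squared divergence for $n$ such observations is thus at most $\exp(Kc_0^2)-1$. Independent censoring cannot increase it. For small $c_0$ the total variation distance is therefore at most $1/2$. The statement about estimators follows by using an estimator to choose the nearer of $\beta$ and $\beta^o$.

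*Part 3:* For $t\le\varepsilon\le t_0$ the variable $h(t)$ is $\mathcal F_\varepsilon$-measurable, so
$$
E|h-E(h\mid\mathcal F_\varepsilon)|\le2E|h-h(t)|. \tag{8}
$$
Average (8) over $t\le\varepsilon$, and write
$$E(hd_\beta)=E[\{h-E(h\mid\mathcal F_\varepsilon)\}d_\beta]+E\{hE(d_\beta\mid\mathcal F_\varepsilon)\}.$$
This gives
$$
\Gamma_n(\beta)\le\max\big\{K|\beta-\beta^o|/\varepsilon,\ n^{1/2}\|E(d_\beta\mid\mathcal F_\varepsilon)\|\big\}. \tag{9}
$$
Take $\beta=\beta^o+Ln^{-1/2}v$ and $\varepsilon=n^{-1/4}$. By (5) and reverse martingale convergence, the right side of (9) tends to zero for every fixed $L$. Part 2 then applies for arbitrarily large $L$. ∎

### Proof of Theorem 3

Let $M_T$ be the version of $M_0$ without censoring. Averaging over $C$ gives
$$
\tilde\zeta(h):=E\{\zeta(h,\phi)\mid T,W\}=h\Big\{I(T>\theta)-\frac{aI(T>\sigma)}{S_0(\sigma)}\Big\}-a\int\frac{G\bar h}{r_0}\,dM_T . \tag{10}
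$$

*Part 1:* We first construct $\zeta^*$. The first term in (10) vanishes on $\{T\le\sigma\}$ and has mean zero given $W$ and $T>\sigma$. It is therefore orthogonal to the second term. Its second moment is $E[|h|^2a\{1-a/S_0(\sigma)\}]\ge c\|h\|^2$.

It follows that $\|\zeta(h,\phi)\|$ is equivalent to $\|h\|+\|\phi\|_G$, where $\|\phi\|_G^2=E\int_0^{t_1}|\phi|^2R\,d\Lambda_G$. By the Riesz representation theorem, $\zeta^*$ exists and satisfies
$$
E\{\zeta(h,\phi)\zeta^{*\prime}\}=E(h\xi'),\qquad Q(h,\phi)=\|\zeta(h,\phi)-\zeta^*\|^2-\|\zeta^*\|^2. \tag{11}
$$
In particular, $\mathcal I=E(h^*\xi')$, and $\zeta^*$ is orthogonal to all integrals of adapted processes with respect to $M_G$. If $v'\zeta^*=0$, then (11) gives $E(\xi'v\mid\mathcal F_\sigma)=0$. Hence $\mathcal I$ is nonsingular by (A7).

*The preliminary estimator.* Add to $\Omega_n$ the requirement that each stratum risk set is at least half its expected size at all times. By (A6), the probability of $\Omega_n$ still tends to one. The quantity $\hat\Lambda_0(\sigma)$ is a sum of boundedly many Nelson–Aalen increments, so the arguments for (6) and Lemma 1(c) apply to $\hat S_0$ as well. Together with Lemma 1(a), this gives
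$$
E\Big\{I(\Omega_n)\sup_\beta|U_n^A(\beta;g_j,0)-E(g_jd_\beta)|\Big\}\le Kn^{-1/2} \tag{12}
$$
for every $j$. By (A7), (5) and compactness,
$$\textstyle\sum_j2^{-j}|E(g_jd_\beta)|\ge c|\beta-\beta^o|.$$
Hence $\check\beta$ is root-$n$ consistent.

*Expansion at $\beta^o$.* We have
$$\mathbb P_n\int\phi\,d\hat M_G=\mathbb P_n\int\Big\{\phi-\frac{\mathbb P_n(\phi R)}{\mathbb P_nR}\Big\}dM_G .$$
As in (6), replacing the ratio by $E(\phi R)/r$ causes an error $O_p(\|\phi\|_G/n)$. Applying Lemma 1(c) to the weights in $\hat e_{\beta^o}$, we obtain
$$
U_n^A(\beta^o;h,\phi)=\mathbb P_n\Big\{\zeta(h,\phi)+\int_0^{t_1}w\,dM_G\Big\}+O_p\Big(\frac{\|h\|+\|\phi\|_G}{n}\Big), \tag{13}
$$
where
$$w(t)=\frac{aE\{hI(\sigma<t\le\theta)\}-E\{\phi(t)R(t)\}}{r(t)} .$$
For deterministic $w_1$, stopping the martingale at $\theta$ and at $\sigma$ shows that
$$E\Big(he_{\beta^o}\int w_1dM_G\Big)=-aE\Big(h\int_\sigma^\theta w_1d\Lambda_G\Big).$$
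Since $M_0$ and $M_G$ are orthogonal, $E(\zeta\int w_1dM_G)=-\int ww_1r\,d\Lambda_G$. Thus $-\int w\,dM_G$ is the projection of $\zeta$ on the integrals with deterministic integrands. The projection of $\zeta^*$ is zero, so
$$
\Big\|\int w\,dM_G\Big\|\le\|\zeta(h,\phi)-\zeta^*\|. \tag{14}
$$

*The pilot sample.* Consider a basis pair $(g_j,0)$ or $(0,\phi_j)$. Its $\zeta$ is bounded, uniformly in $j$. On $\Omega_m$, the supremum-norm errors in estimating $G$, $S_0$, $r_0$ and $\bar h$ have mean square $O(1/m)$. For the last two, this follows from the maximal inequality for empirical processes indexed by half-lines.

The remaining terms of $\hat\zeta-\zeta$ are integrals of bounded predictable processes against $\hat\Lambda_G-\Lambda_G$ or $\hat\Lambda_0-\Lambda_0$. They also have mean square $O(1/m)$. Therefore
$$E\{I(\Omega_m)\mathbb P_m|\hat\zeta-\zeta|^2\}\le K/m.$$
Each entry of the estimated Gram matrix thus has mean absolute error $O(m^{-1/2})$ on $\Omega_m$. Uniformly over the pairs allowed in step 2,
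$$\mathbb P_m|\hat\zeta|^2=E|\zeta|^2+O_p(k_m^4m^{-1/2}).$$

Similarly, (12) gives $\hat A(h)=E(h\hat\xi')+O_p(k_m^2m^{-1/4})$. Here $\hat\xi$ is the vector of difference quotients of $d_\beta$ at the pilot $\check\beta$, and the expectation is over a new subject. By (5) and the root-$m$ consistency of $\check\beta$, $\|\hat\xi-\xi\|=o_p(1)$. Consequently,
$$|\hat Q-Q|\le o_p(1)(1+\|h\|)$$
uniformly over the allowed pairs.

The minimum of $\hat Q$ is nonpositive, and $Q\ge c\|h\|^2-K\|h\|$. Hence $\|\hat h\|=O_p(1)$. Finite combinations of the basis functions are dense, and each is eventually allowed. It follows that $Q(\hat h,\hat\phi)\to\min Q$ in probability. By (11) and the equivalence of norms,
$$\|\zeta(\hat h,\hat\phi)-\zeta^*\|+\|\hat h-h^*\|+\|\hat\phi-\phi^*\|_G=o_p(1),\qquad\hat A(\hat h)=\mathcal I+o_p(1).$$

*Conclusion.* Condition on the pilot sample. Lemma 1(b), (5), (13) and (14) give
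$$U_{n-m}^A(\check\beta;\hat h,\hat\phi)=\mathbb P_n\zeta^*+\mathcal I(\check\beta-\beta^o)+o_p(n^{-1/2}),$$
where we have used $m/n\to0$. Substitution in step 3 proves Part 1.

*Part 2:* We show that $-\mathcal I^{-1}\zeta^*$ is a gradient of $\beta$ and that it lies in the closed linear span of the scores. It is then the efficient influence function. An estimator that is asymptotically linear with the efficient influence function is regular and attains the convolution bound (van der Vaart, 1998, Theorem 25.20 and Lemma 25.23).

*The gradient property.* For bounded $h$, the mean of
$$h\{I(T>\theta_\beta)-aI(T>\sigma)/S_0(\sigma)\}$$
is zero under every law in the model, when $\beta$ and $S_0$ are those of that law. Differentiate this identity along a path that is differentiable in quadratic mean, with score $\dot\ell(T,W)$ and coefficient derivative $v$.

The change of law contributes the covariance of $\dot\ell$ with the first term of (10). The change of $\beta$ contributes $E(h\xi')v$, by (5). The cumulative hazard in stratum $j$ has the Nelson–Aalen influence function $\int_0^tI(J=j)G\,dM_T/r_0$. So the change of $S_0$ contributes the covariance of $\dot\ell$ with the second term of (10). Thus
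$$
E\{\tilde\zeta(h)\dot\ell\}=-E(h\xi')v, \tag{15}
$$
and this extends by continuity to square-integrable $h$.

The observed-data score is the conditional expectation of $\dot\ell$, and (15) gives $E(\zeta^*\dot\ell)=-\mathcal Iv$. Also, $\zeta^*$ is orthogonal to the scores for $G$. This proves the gradient property.

*Submodels.* We use four kinds of paths, indexed by $x$ near zero:

- (i) bounded tilts of the law of $W$;
- (ii) bounded tilts of the law of $T$ given $W$ within $(\sigma,\theta]$ and within $(\theta,\infty)$, preserving both masses;
- (iii) replacement of $\lambda_0(t,j)$ by $\{1+xw(t,j)\}\lambda_0(t,j)$, with $w$ bounded;
- (iv) replacement of $\beta^o$ by $\beta=\beta^o+xv$.

In (iii) and (iv), rescale the conditional density on each of $(\sigma,\theta_\beta]$ and $(\theta_\beta,\infty)$ so that the masses are $S_0(\sigma)-a$ and $a$, with $S_0$ at its new value. By (A3), (A4) and (A6), the likelihood ratios are uniformly $1+O(x)$ and almost surely differentiable at zero. By dominated convergence the paths are differentiable in quadratic mean, and they remain in the model.

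We also use an identity of Ritov and Wellner (1988) and Efron and Johnstone (1990). Let $U$ have a continuous survival function $S$ and counting-process martingale $M_U$. If $y(U)$ is centred and square-integrable, then
$$
y(U)=\int k\,dM_U,\qquad k(t)=y(t)+E\{y(U)I(U\le t)\}/S(t). \tag{16}
$$
If $y$ is constant after some time, $k$ vanishes after that time.

*The span of the scores.* Let $\psi$ be a centred square-integrable function of one observation that is orthogonal to all these scores. We must show that $E(\psi\zeta^*)=0$. Note that $\tilde\psi=E(\psi\mid T,W)$ has the form $\Psi\{T,W(T)\}$.

By (i), $E(\tilde\psi\mid W)=0$. By (ii), $\tilde\psi$ equals some $\psi_1(W)$ on $\{\sigma<T\le\theta\}$ and some $\psi_2(W)$ on $\{T>\theta\}$. By (A3) and (A6), $\theta-\sigma$ is bounded away from zero. Hence (A5) gives, for all small $u$,
$$\psi_1=u^{-1}\int_\sigma^{\sigma+u}\Psi\{t,W(t)\}dt\quad\text{almost surely}.$$
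So $\psi_1$ is $\mathcal F_\sigma$-measurable. The density of $T$ before $\sigma$ is also $\mathcal F_\sigma$-measurable, by (A6). The equation $E(\tilde\psi\mid W)=0$ then shows that $\psi_2$ is $\mathcal F_\sigma$-measurable.

Put $h=\psi_2-\psi_1$, which is square-integrable because both masses are bounded away from zero. The difference $\tilde\psi-\tilde\zeta(h)$ is centred given $W$ and does not depend on $T$ when $T>\sigma$. By (16), applied given $W$, it equals $\int k\,dM_T$ with $k$ adapted.

Now $\psi-\zeta(h,0)-\int(k/G)dM_0$ is centred given $(T,W)$ and does not depend on $C$ when $C\ge T$. Applying (16) to $C$ gives an adapted $\phi$ with
$$
\psi=\zeta(h,\phi)+\int\frac kG\,dM_0+\int_{t_1}^\infty\phi\,dM_G . \tag{17}
$$

The last term in (17) is orthogonal to $\zeta^*$ by the martingale property.

For the middle term, consider the full data stopped at $\sigma$. Along (iii) their score is $\int w\,dM_T$. Both $\tilde\psi$ and, by (15), $\tilde\zeta(h)$ are orthogonal to the score of (iii). Hence
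$$0=E\Big(\int k\,dM_T\int w\,dM_T\Big)=E\Big(\int\frac kG\,dM_0\int w\,dM_0\Big).$$
The middle term is therefore orthogonal to the $M_0$ part of $\zeta^*$. It is orthogonal to the $M_G$ part because the two martingales are orthogonal. It is also orthogonal to $h^*e_{\beta^o}$, which vanishes on $\{Y\le\sigma\}$ and is centred given $W$ and $Y>\sigma$.

By (11) and (17), $E(\psi\zeta^*)=E(h\xi)$. Path (iv) does not change the law of the data stopped at $\sigma$, so its score $\dot\ell$ is orthogonal to $\int k\,dM_T$. By (15),
$$0=E(\tilde\psi\dot\ell)=-E(h\xi')v$$
for every $v$. Hence $E(\psi\zeta^*)=0$, as required.

*Comparison with GGR.* Let $\sigma=0$. Either GGR estimator with instrument $h$ has influence function $-A^{-1}\eta$, where $A=E(h\xi')$ and $E(\eta\mid T,W)=h\{I(T>\theta)-a\}$. By (16) and (11), $E(\eta\zeta^{*\prime})=A$. The matrix Cauchy–Schwarz inequality gives $\operatorname{cov}(A^{-1}\eta)\ge\mathcal I^{-1}$. ∎

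### Proof of Corollary 1

We begin with the lower bound. Fix $\gamma$ near $\gamma^o$, and let $K$ bound $|\tilde X|$. At $\beta_0=\beta_0^o+K|\gamma-\gamma^o|$ we have $d_\beta\ge0$, and at $\beta_0=\beta_0^o-K|\gamma-\gamma^o|$ we have $d_\beta\le0$. By continuity, some intercept gives
$$
Ed_\beta=0,\qquad|\beta-\beta^o|\asymp|\gamma-\gamma^o|. \tag{18}
$$
For this $\beta$, the variable $E(d_\beta\mid\mathcal F_\varepsilon)$ is centred, is bounded by $K|\beta-\beta^o|$, and is constant on $\{\omega>\varepsilon\}$. Its norm is thus at most $K|\beta-\beta^o|H(\varepsilon)^{1/2}$. Take $\varepsilon=\varepsilon_n$ and $|\gamma-\gamma^o|=\lambda\varepsilon_n$. Then (9) gives $\Gamma_n(\beta)\le K\lambda$, and Theorem 2 applies for a small fixed $\lambda$.

*Part 1:* For (4), $b(h_n)\le K\varepsilon$ and $s_n^2\asymp1/H(\varepsilon)$. It remains to check (3).

Put $\alpha=\gamma+(\beta_0,0,\dots,0)'$, $x=\alpha-\alpha^o$ and $y=\beta_0-\beta_0^o$. Then
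$$
\theta_\beta=\begin{cases}\omega+(1-\omega e^{\beta_0})e^{-\alpha'V},&\omega<e^{-\beta_0},\\ e^{-\beta_0},&\text{otherwise}.\end{cases}
$$
Also $d_\beta=-\bar f\,(\theta_\beta-\theta)$, where $\bar f\in[f_0,K]$ is an average of the density.

On $\{\omega\le\varepsilon\}$, for small $\varepsilon$, we have $\theta_\beta-\theta=-w_1x'V+O(\varepsilon|y|)$ with $c\le w_1\le K$. The eigenvalue condition gives
$$x'E(Vd_\beta\mid\omega\le\varepsilon)\ge c|x|^2-K\varepsilon|x||y|.$$
For every subject, $\theta_\beta-\theta=-w_2y+O(|x|)$ with $w_2\ge c\min(\omega,1)$. Hence
$$|Ed_\beta|\ge c|y|-K|x|.$$
These inequalities give $|x|\le K|\mu_n(\beta)|+K\varepsilon|y|$ and $|y|\le K|\mu_n(\beta)|+K|x|$. For small $\varepsilon$ they imply (3). All constants change by bounded factors over $\mathcal P$, so Theorem 1 applies uniformly.

*Part 2:* On $\{\omega\le\varepsilon\}$, $\theta_\beta$ has bounded second derivatives in $\beta$. The continuity of $f$ therefore gives uniform differentiability of the last $p$ coordinates of $\mu_n$, and (5) handles the first coordinate.

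Next, $n^{-1/2}s_n\asymp\{nH(\varepsilon)\}^{-1/2}$. The right side tends to zero and is at least $\varepsilon_n$, while $b(h_n)=o(\varepsilon_n)$. Finally, $|\eta_n|\le K/H(\varepsilon)=o(n^{1/2}s_n)$, which implies Lindeberg's condition.

*Part 3:* Use a single stratum. We have $S_0(\sigma)-a\ge f_0(t_0-t_*)$, and $r_0$ is bounded away from zero on $[0,t_*]$. So (A6) holds. For a small fixed $\varepsilon<t_*$, the terminal value of (4) is $\mathcal F_\sigma$-measurable and satisfies (3). Together with (5), this gives (A7). The paths are step functions, so the condition on the filtration also holds. ∎

### Proof of Corollary 2

Here $\gamma^o=0$ and $d_\beta=e^{-\theta_\beta}-a$. By implicit differentiation, the derivative of $d_\beta$ with respect to the path $B$ in the direction $y$ is
$$
\gamma\int_0^{\theta_\beta}y(t)w_\beta(t)\,dt,\qquad c\operatorname{sech}^2B(t)\le w_\beta(t)\le K. \tag{19}
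$$
By Gaussian integration by parts, $E\{B(\varepsilon)d_\beta\}/\varepsilon$ is the mean of (19) at $y(t)=\min(t/\varepsilon,1)$. Its absolute value is at least $c|\gamma|$ for small $\varepsilon$. Also, $|Ed_\beta|\ge c|\beta_0-\beta_0^o|-K|\gamma|$. Thus (3) holds. Since $b(h_n)\le K\varepsilon^{1/2}$ and $s_n\le K\varepsilon^{-1/2}$, Theorem 1 gives the rate $n^{-1/4}$.

For the converse, take $\gamma=\delta>0$ and choose $\beta_0$ as in (18). By (19) and the Clark–Ocone formula,
$$d(t):=E(d_\beta\mid\mathcal F_t)=\int_0^tz\,dB,\qquad |z|\le K\delta.$$
Let $u_j=2^{-j}t_0$, and choose $j^*$ with $u_{j^*}\asymp\delta^2$. For an instrument process $h$, put $h_j=h-E(h\mid\mathcal F_{u_j})$ and $D_j=d(u_{j-1})-d(u_j)$. Then
$$E(hd_\beta)=E\{h\,d(u_{j^*})\}+\sum_{j=1}^{j^*}E(h_jD_j).$$
The first term is at most $K\delta^2s(h)$ in absolute value.

Averaging (8) over $[u_j/2,u_j]$ gives $\sum_ju_jE|h_j|\le4b(h)$. Also $\|h_j\|\le s(h)$, and Burkholder's inequality gives $\|D_j^3\|\le K\delta^3u_j^{3/2}$. For $0<\lambda\le1$, use the bound $|D_j|\le\lambda u_j+|D_j|^3/(\lambda u_j)^2$. Since $\sum_{j\le j^*}u_j^{-1/2}\le K/\delta$, we obtain
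$$|E(hd_\beta)|\le4\lambda\,b(h)+K\lambda^{-2}\delta^2s(h).$$
Hence $\Gamma_n(\beta)\le\max(4\lambda,K\lambda^{-2}\delta^2n^{1/2})$. Take $\lambda\le c_0/4$, and then take $\delta$ to be a sufficiently small multiple of $n^{-1/4}$. Theorem 2, Part 2, now applies. ∎
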